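\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title{\bf Limits of the $n$-point reduction for equilibrium investment with random risk aversion under Heston's SV model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Under Heston's stochastic volatility (SV) model, the deterministic equilibrium of an insurer with exponential utility and random risk aversion is governed by an infinite-dimensional Riccati system. Kang, Gou and Huang make it finite by allowing only $n$ risk aversions. We determine how accurate this reduction can be, assuming bounded risk aversion, a correlation $0<|\rho|<1$ and a horizon $T$ within the lifespan of the system. The smallest investment error over all $n$-point distributions lies between $\Delta_n(cT)^{2n-1}$ and $\Delta_n(CT)^{2n-1}$. Here $c,C>0$ do not depend on $n$, and $\Delta_n$ is the squared norm of the $n$-th monic orthogonal polynomial of the normalized distribution. The exact constant is found for each $n$ as $T\to0$. The investment strategy also determines the whole distribution of risk aversion, with a sharp logarithmic stability estimate under a common bound on the supports. Finally, we give a lower bound for all continuous finite-dimensional summaries of the distribution, and an explicit distribution whose strategy satisfies no algebraic differential equation.
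\end{abstract}

\section{Introduction}
Portfolio theory in the tradition of Merton \cite{Merton} treats risk aversion as a known number. Desmettre and Steffensen \cite{DS} replaced this number by a random variable and averaged the resulting certainty equivalents. Their criterion is time-inconsistent and is studied through equilibrium strategies in the sense of Bj\"ork et al.\ \cite{BKM}. The Black--Scholes case with power utility is now well understood. For example, Liang et al.\ \cite{LWX} proved existence and uniqueness through an integral equation. Cheng et al.\ \cite{CLWX} expressed all deterministic equilibria through the Laplace transform of the risk aversion and proved a qualitative continuity theorem with respect to its distribution.

Kang et al.\ \cite{KGH} brought the criterion to reinsurance and investment under Heston's model \cite{Heston}, and later treated a model with delay \cite{KGH2}. For exponential utility, \cite{KGH} obtains one Riccati equation for each value of the risk aversion, all coupled through the strategy. The authors then restrict attention to $n$-point distributions and compute with $n=2$. According to \cite[footnote 1]{CLWX}, He, Jiang and Xia have since proved existence and uniqueness for the infinite-dimensional Riccati equation with bounded risk aversion. We know that work only through this description, and claim no novelty for well-posedness.

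This leaves a quantitative question: how much of the general model can $n$ risk aversions reproduce, and could another finite reduction do better? If the stock and its variance are uncorrelated, only the mean risk aversion matters and one point suffices. We show that for $0<|\rho|<1$ every moment matters, and we measure by how much. Throughout, utility is exponential, risk aversion is bounded, equilibria are deterministic and the horizon lies within the lifespan of the Riccati system.

Our contributions are the following. (i) For every distribution and every $n$, we bound the best $n$-point error from both sides by expressions of the same form, and we find its exact short-horizon asymptotics. The lower bound places no restriction on the atoms, weights or mean of the competitor. (ii) The investment strategy identifies the distribution. For normalized distributions on a common bounded interval, an error $\epsilon$ in the strategy leaves an uncertainty of order $1/\log(1/\epsilon)$, and this order is sharp. (iii) At short horizons, no $N$ continuous statistics beyond the mean determine the strategy better than to order $T^{N+1}$ in the worst case, and moments attain this order. (iv) For an explicit distribution, no finite rational system of ordinary differential equations (ODEs) produces the strategy. To our knowledge, none of these questions has been answered before for this model.

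Several tools come from elsewhere. Gaussian quadrature is a standard way to discretize distributions in portfolio problems \cite{Toda}. The closest analogue of (i) is the work of Ma et al.\ \cite{MWY} on approximation by finite Gaussian mixtures. Moment comparison by polynomial interpolation and approximation appears in Wu and Yang \cite{WY} and Kong and Valiant \cite{KV}. Controlling an analytic function by finitely many coefficients is the theme of Roytwarf and Yomdin \cite{RY}. Part (iii) uses the Borsuk--Ulam argument of DeVore et al.\ \cite{DHM}, and (iv) uses an argument of Hurwitz \cite{Hurwitz}. A recovery theorem in the spirit of (ii), for beliefs and from prices, is due to Hugonnier and Nik Nejad \cite{HN}. The difficulty here is that the strategy is not a mixture of known functions: the kernel has no explicit formula and depends on the unknown distribution. Our main step inverts this kernel uniformly in the distribution, using the nearest complex pole of the Riccati flow.

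Section 2 describes the model. Section 3 formulates the approximation problem and states a stability theorem, from which Section 4 derives the bounds. Section 5 gives illustrations and Section 6 concludes. The longer proofs are in the appendices.

\section{Model setting and assumptions}
\subsection{Wealth process and preferences}
We use the model of \cite{KGH}. With retention level $q\ge0$ and amount $\pi$ in the stock, wealth and variance satisfy
\begin{align*}
\dd X&=[rX+a\eta+a\eta_2q+\xi V\pi]\,\dd t+bq\,\dd W_0+\pi\sqrt V\,\dd W_1,\\
\dd V&=\kappa(\theta-V)\,\dd t+\sigma\sqrt V\,\dd W_2 .
\end{align*}
Here $r,a,b,\eta_2,\xi,\kappa,\theta,\sigma>0$, $\eta\le0$ and $2\kappa\theta>\sigma^2$. The Brownian motions $W_1,W_2$ have correlation $\rho$, and $W_0$ is independent of them. \emph{We always assume $0<|\rho|<1$.}

Let $\mathcal G$ be the set of probability distributions on $(0,\infty)$ with bounded support, and let $\bar\Gamma$ be the mean of $\Gamma\in\mathcal G$. The reward of $u=(q,\pi)$ is
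\begin{equation}\label{J}
J^u(t,x,v)=-\int\frac1\gamma\log\E_{t,x,v}\big[e^{-\gamma X^u(T)}\big]\,\dd\Gamma(\gamma).
\end{equation}

\begin{definition}
A continuous function $u:[0,T]\to[0,\infty)\times\mathbb R$ is a deterministic equilibrium if, for all $t<T$, $x\in\mathbb R$ and $v>0$, the integral \eqref{J} converges absolutely and
$$\liminf_{h\downarrow0}h^{-1}\big(J^u(t,x,v)-J^{u_h}(t,x,v)\big)\ge0$$
whenever $u_h$ equals a fixed constant control on $[t,t+h)$ and equals $u$ afterwards.
\end{definition}

\subsection{Equilibrium strategies}
Put
$$z=\gamma/\bar\Gamma,\qquad s=\sigma\xi(T-t),\qquad S=\sigma\xi T,\qquad k=\kappa/(\sigma\xi).$$
The law $\mu$ of $z$ is the \emph{normalized distribution} of $\Gamma$. Its moments are denoted by $m_j(\mu)$, so $m_0=m_1=1$. For a function $w(s)$, let $g^w$ solve
\begin{equation}\label{ric}
\partial_sg=F(g,zw(s)),\quad g(z,0)=0,\qquad F(g,y)=\tfrac12g^2-(k+\rho y)g+\tfrac12y^2-y.
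\end{equation}
Equations (4.9) and (4.11) of \cite{KGH} amount to \eqref{ric} together with
\begin{equation}\label{fix}
w(s)=1+\rho\int g^w(z,s)\,\dd\mu(z).
\end{equation}
This is a polynomial ODE in the Banach space $C(\supp\mu)$. It has a unique maximal solution on an interval $[0,S^*(\mu))$, and this solution is real analytic. We denote it by $w_\mu$ and write $g_\mu=g^{w_\mu}$, also for $z\notin\supp\mu$.

\begin{proposition}\label{ver}
Let $\Gamma\in\mathcal G$. If $S<S^*(\mu)$, the unique deterministic equilibrium is
\begin{equation}\label{eq}
\hat q_\Gamma(t)=\frac{a\eta_2}{b^2\bar\Gamma}e^{-r(T-t)},\qquad
\hat\pi_\Gamma(t)=\frac{\xi}{\bar\Gamma}e^{-r(T-t)}w_\mu(s).
\end{equation}
If $\Gamma$ has finite support and $S\ge S^*(\mu)$, there is no deterministic equilibrium.
\end{proposition}
\begin{proof} See Appendix A. \end{proof}

\section{Problem formulation and stability theorem}
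Write $\|f\|_S=\max_{[0,S]}|f|$. Let $\Gamma,\Lambda\in\mathcal G$ have normalized distributions $\mu,\nu$ whose lifespans exceed $S$. We compare their investment strategies in units of the myopic position of $\Gamma$:
$$\err_T(\Gamma,\Lambda)=\frac{\bar\Gamma}{\xi}\max_{0\le t\le T}e^{r(T-t)}|\hat\pi_\Gamma(t)-\hat\pi_\Lambda(t)|=\|w_\mu-\beta w_\nu\|_S,\qquad\beta=\bar\Gamma/\bar\Lambda.$$

\begin{definition}
The best $n$-point error $E_n(\Gamma,T)$ is the infimum of $\err_T(\Gamma,\Lambda)$ over all $\Lambda$ that are supported on at most $n$ points and admit a deterministic equilibrium on $[0,T]$.
\end{definition}

For $L\ge1$, let $\mathcal P_L$ be the set of distributions on $[0,L]$ with mean one. Put $\tau_0=1/(7+k)$. The letter $K$ denotes constants $\ge1$ that depend only on $(\rho,k)$ and may change from line to line. We write $[s^j]f$ for the $j$-th Taylor coefficient of $f$ at zero. With $\bar\rho=\sqrt{1-\rho^2}$, the solution of $U'=\frac12-\rho U+\frac12U^2$, $U(0)=0$, is
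\begin{equation}\label{U}
U(y)=\frac{\sin(\bar\rho y/2)}{\cos(\bar\rho y/2-\arcsin\rho)}=\sum_{j\ge1}c_jy^j=\frac y2-\frac\rho4y^2+\frac{1+2\rho^2}{24}y^3+\cdots.
\end{equation}

\begin{proposition}\label{basic}
Let $\mu\in\mathcal P_L$ and $G_\mu=g_\mu/z$.
\begin{itemize}
\item[(i)] We have $S^*(\mu)>\tau_0/L$. The functions $G_\mu$ and $w_\mu$ extend holomorphically to $|z|\le L$, $|s|\le\tau_0/L$, where $|G_\mu|$ and $|w_\mu-1|$ are at most $L|s|/\tau_0$. If $k>\frac92L+2$, then $S^*(\mu)=\infty$.
\item[(ii)] For $j\ge1$ we have $(-\rho)^{j-1}c_j>0$ and
\begin{equation}\label{tri}
[s^j]w_\mu=\rho c_j\,m_{j+1}(\mu)+\mathcal R_j(m_2(\mu),\dots,m_j(\mu)),
\end{equation}
where $\mathcal R_j$ is a polynomial over $\mathbb Q[\rho,k]$ that does not depend on $\mu$.
\end{itemize}
\end{proposition}
\begin{proof} See Appendix B. \end{proof}

Thus each derivative of the strategy at maturity reveals one more moment. The next theorem recovers moments from values of the strategy, at a cost that is only exponential in their order.

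\begin{theorem}[Stability theorem]\label{stab}
There are constants $\tau_1\in(0,\tau_0/6]$, $\alpha\in(0,1)$ and $K$, depending only on $(\rho,k)$, with the following property. For $L\ge1$ and $\mu,\nu\in\mathcal P_L$, put
$$\epsilon=\|w_\mu-w_\nu\|_{\tau_1/L},\qquad \delta_j=L^{-j}\big(m_{j+1}(\mu)-m_{j+1}(\nu)\big).$$
\begin{itemize}
\item[(i)] For all $j\ge1$, $|\delta_j|\le K^j\epsilon^\alpha$.
\item[(ii)] Suppose that $Q\,\dd(\mu-\nu)$ is a nonnegative measure for some monic polynomial $Q$ of degree $d\ge1$ with all roots in $[0,L]$. Then $\max_{1\le j\le d}|\delta_j|\le K^d\epsilon$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix C. \end{proof}

\section{Limits of finite-dimensional reductions}
\subsection{Approximation by $n$ possible risk aversions}
Define
$$\Delta_n=\min\Big\{\int P^2\,\dd\mu:\ P\text{ is a real monic polynomial of degree }n\Big\}.$$
This number is positive exactly when $\supp\mu$ has more than $n$ points.

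\begin{theorem}\label{main}
Let $\Gamma\in\mathcal G$, $A=\max\supp\mu$ and $0<S_1<S^*(\mu)$. There are constants $K=K(\rho,k)$ and $C=C(\rho,k,\mu,S_1)$ such that, for all $n\ge1$ and $0<S\le S_1$,
$$\Delta_n\Big(\frac{\min\{S,1/A\}}{K}\Big)^{2n-1}\le E_n(\Gamma,T)\le\min\big\{\Delta_n(CS)^{2n-1},\,Ce^{-n/C}\big\}.$$
\end{theorem}

\begin{theorem}\label{exact}
If the support of $\Gamma\in\mathcal G$ has more than $n$ points, then
$$E_n(\Gamma,T)\sim2|\rho|\,c_{2n-1}\,\Delta_n\Big(\frac{\sigma\xi T}{4}\Big)^{2n-1}\qquad\text{as }T\to0.$$
\end{theorem}
\begin{proof}[Proofs] See Appendix D. \end{proof}

\begin{corollary}\label{count}
Let $\Gamma\in\mathcal G$ have a density bounded away from zero on some interval, and fix $0<S<S^*(\mu)$. As $\epsilon\to0$, the least $n$ with $E_n(\Gamma,T)\le\epsilon$ lies between two positive multiples of $\log(1/\epsilon)$.
\end{corollary}
\begin{proof}
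Suppose that the density of $\mu$ is at least $p$ on an interval of length $\ell$. The norm of the monic Legendre polynomial gives $\Delta_n\ge p\ell^{2n+1}/\big((2n+1)\binom{2n}{n}^2\big)\ge p\ell(\ell/4)^{2n}$. Now apply Theorem \ref{main}.
\end{proof}

\begin{remark}
The natural competitor is the Gaussian quadrature of $\Gamma$, which matches the first $2n-1$ moments. By \eqref{tri}, its error is asymptotic to $|\rho|c_{2n-1}\Delta_nS^{2n-1}$. At short horizons it therefore has the optimal order, but misses the optimal constant by the factor $2^{4n-3}$.
\end{remark}

\subsection{Recovery of the distribution}
The reinsurance strategy in \eqref{eq} reveals only $\bar\Gamma$. The investment strategy reveals all of $\Gamma$, although with poor stability. Let $\mathcal W$ denote the Wasserstein distance of order one.

\begin{theorem}\label{ident}
Fix the market and $T>0$. Let $\Gamma,\Lambda\in\mathcal G$ satisfy $S<\min\{S^*(\mu),S^*(\nu)\}$.
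\begin{itemize}
\item[(i)] If $\hat\pi_\Gamma(t)=\hat\pi_\Lambda(t)$ for infinitely many $t\in[0,T]$, then $\Gamma=\Lambda$.
\item[(ii)] If $\mu,\nu\in\mathcal P_A$ and $\epsilon=\err_T(\Gamma,\Lambda)\in(0,\frac12)$, then $|\bar\Gamma/\bar\Lambda-1|\le\epsilon$ and $\mathcal W(\mu,\nu)\le C/\log(1/\epsilon)$, where $C=C(\rho,k,A,S)$.
\item[(iii)] If $\mu\in\mathcal P_A$ has a bounded density, there are $\Lambda_n$ with mean $\bar\Gamma$ and normalized distributions $\nu_n\in\mathcal P_A$ such that $0<\epsilon_n=\err_T(\Gamma,\Lambda_n)\to0$ and $\liminf_n\mathcal W(\mu,\nu_n)\log(1/\epsilon_n)>0$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix E. \end{proof}

\subsection{Other finite reductions}
One could describe the distribution by parameters other than atoms and weights. Let $\mathcal M$ be the set of distributions on $[\frac12,\frac32]$ with mean one. The best accuracy that $N$ statistics can guarantee is measured by
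$$\Omega_N(S)=\inf_\Theta\ \sup\{\|w_\mu-w_\nu\|_S:\ \mu,\nu\in\mathcal M,\ \Theta(\mu)=\Theta(\nu)\},$$
where $\Theta$ ranges over all weakly continuous maps $\mathcal M\to\mathbb R^N$.

\begin{theorem}\label{width}
For all $N\ge1$ and $0<S\le\tau_0/3$,
$$(S/K)^{N+1}\le\Omega_N(S)\le(KS)^{N+1}.$$
The upper bound holds with $\Theta=(m_2,\dots,m_{N+1})$.
\end{theorem}

One could also hope that a continuous distribution leads to some other finite system of ODEs. The following example rules this out for rational systems.

\begin{theorem}\label{hyper}
Let $0<\gamma_1<\gamma_2$, let $Z$ be standard normal, and let $\Gamma$ be the law of
$$\gamma_1+(\gamma_2-\gamma_1)e^{-Z^2/2}.$$
Let $S<S^*(\mu)$. There is no nonzero real polynomial $P$ such that $P(t,\hat\pi_\Gamma,\hat\pi_\Gamma',\dots,\hat\pi_\Gamma^{(d)})=0$ on an open subinterval of $[0,T]$. In particular, $\hat\pi_\Gamma$ is not a rational function of $t$ and a solution of a finite system of ODEs with rational right-hand side.
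\end{theorem}
\begin{proof}[Proofs] See Appendix F. \end{proof}

\begin{remark}
The assumption $\rho\ne0$ is needed in all five theorems of this section. For $\rho=0$, equation \eqref{fix} gives $w_\mu\equiv1$ for every $\mu$.
\end{remark}

\section{Illustrations}
Take the parameters of \cite{KGH}, namely $\xi=7/15$, $\kappa=5$, $\sigma=1/4$ and $\rho=-1/2$. Then $k=300/7$ and $S=7T/60$. By Proposition \ref{basic}(i), $S^*(\mu)=\infty$ whenever the largest risk aversion is at most nine times the mean. For these distributions, Theorems \ref{main} and \ref{ident} hold at every horizon.

If $\Gamma$ is uniform on $[0.5,4]$, then $\mu$ is uniform on an interval of length $\ell=14/9$. Corollary \ref{count} applies, and Theorem \ref{exact} gives
$$E_1\sim\frac{\ell^2S}{96},\qquad E_2\sim\frac{\ell^4S^3}{184320}\qquad\text{as }T\to0.$$

The first case of \eqref{tri} is $w_\mu'(0)=\rho(m_2/2-1)$. The two distributions used in \cite[Section 5]{KGH} have $m_2\approx1.60$ and $m_2\approx2.36$, so their hedging demands have opposite signs near maturity. This difference comes from dispersion, since the mean enters \eqref{eq} only as a scale factor once $\mu$ is fixed.

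\section{Conclusions}
For bounded risk aversion and $0<|\rho|<1$, the deterministic equilibrium under exponential utility depends on the whole distribution of risk aversion. Within the lifespan of the Riccati system, the $n$-point model can be made exponentially accurate. For densities bounded below on an interval, no choice of points is more than exponentially accurate. The fast convergence is also the reason why the distribution can be recovered only at a logarithmic rate. We have not determined the exact exponential rate in $n$ at a fixed horizon. Nor have we treated $|\rho|=1$ or state-dependent equilibria.

\section*{Appendices}
\appendix
\section{Proof of Proposition \ref{ver}}
Step 1. Let $(q,\pi)$ be deterministic, bounded and piecewise continuous, and put $(\tilde q,\tilde\pi)=e^{r(T-t)}(q,\pi)$. Let $g_2^\gamma,g_3^\gamma$ vanish at $T$ and solve
\begin{align*}
-\dot g_2^\gamma&=\tfrac12\sigma^2(g_2^\gamma)^2-(\kappa+\rho\sigma\gamma\tilde\pi)g_2^\gamma+\tfrac12\gamma^2\tilde\pi^2-\xi\gamma\tilde\pi,\\
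-\dot g_3^\gamma&=\kappa\theta g_2^\gamma-\gamma a(\eta e^{r(T-t)}+\eta_2\tilde q)+\tfrac12\gamma^2b^2\tilde q^2.
\end{align*}
With $w(s)=\bar\Gamma\tilde\pi(t)/\xi$, we have $g_2^\gamma(t)=(\xi/\sigma)g^w(z,s)$.

Suppose that $g_2^\gamma$ exists on $[t,T]$. By It\^o's formula, $Y=\exp(-\gamma e^{r(T-\cdot)}X+g_2^\gamma V+g_3^\gamma)$ is a local martingale there. Stopped at the time $T_N$ when $V$ reaches $N$, it is a martingale by Novikov's criterion, and it defines a probability $\mathbb Q_N$. Under $\mathbb Q_N$ the drift of $V$ is at most $C(1+V)$, with $C$ independent of $N$. Gronwall's and Markov's inequalities give $\mathbb Q_N(T_N\le T)\to0$. Hence $\E_t[Y(T)1_{\{T_N>T\}}]\to Y(t)$, and
\begin{equation}\label{aff}
\E_t[e^{-\gamma X(T)}]=Y(t).
\end{equation}

Since $F(g,y)$ is bounded below for bounded $y$, both $g_2^\gamma$ and $g_3^\gamma$ are bounded below. If $g_2^\gamma$ explodes at $t_0\ge0$, then \eqref{aff} and Jensen's inequality give $\log\E_0[e^{-\gamma X(T)}]\ge\E_0[\log Y(t)]\to\infty$ as $t\downarrow t_0$. The expectation is then infinite.

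Step 2. Let $A=\max\supp\mu$. The function $F$ is convex and $F(0,0)=0$. Thus $(z/A)g^w(A,\cdot)$ is a supersolution of \eqref{ric} for $0\le z\le A$. It follows that $g^w(z,\cdot)$ exists for all $z\in[0,A]$ as long as $g^w(A,\cdot)$ does.

Step 3. Let $u$ be continuous, and let $t<T$ be such that $g^w(A,\cdot)$ exists on $[0,\sigma\xi(T-t)]$. The functions $g_2^\gamma/\gamma$ and $g_3^\gamma/\gamma$ solve ODEs whose coefficients are polynomial in $\gamma$. Their first-order expansions over $[t,t+h]$ are therefore uniform in $\gamma$. For a constant deviation $u_0$, \eqref{aff} yields
$$\lim_{h\downarrow0}h^{-1}(J^u-J^{u_h})=H(e^{r(T-t)}u(t))-H(e^{r(T-t)}u_0),$$
where
$$H(q,p)=a\eta_2q-\tfrac12\bar\Gamma b^2q^2+v\Big[\Big(\xi+\rho\sigma\int g_2^\gamma(t)\,\dd\Gamma\Big)p-\tfrac12\bar\Gamma p^2\Big].$$
So the equilibrium inequality holds at $t$ if and only if $q(t)=\hat q_\Gamma(t)$ and \eqref{fix} holds at $s$.

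Step 4. If $S<S^*(\mu)$, Steps 1--3 show that \eqref{eq} is an equilibrium. Any deterministic equilibrium solves \eqref{ric}--\eqref{fix} as long as its $g^w(A,\cdot)$ exists. On that interval $g^w=g_\mu$, which is bounded on $[0,S]$. No explosion occurs, and uniqueness follows. If $\Gamma$ has finite support and an equilibrium exists, Step 1 excludes an explosion on $[0,S]$ at every atom. Step 3 then gives a solution of the system on $[0,S]$, so $S<S^*(\mu)$. \qed

\section{Proof of Proposition \ref{basic}}
(i) In terms of $G=g/z$, the system is
\begin{equation}\label{G}
\partial_sG=z\big(\tfrac12G^2-\rho wG+\tfrac12w^2\big)-kG-w,\qquad w=1+\rho\int zG\,\dd\mu.
\end{equation}
Regard it as an ODE in the disc algebra on $|z|\le L$. We have $|w-1|\le\|G\|_\infty$. On the unit ball, the right-hand side therefore has norm at most $\frac92L+k+2<L/\tau_0$. Cauchy's existence theorem in complex time gives the extension and the bounds. For real $s$, variation of constants gives $\|G\|_\infty\le(\frac92L+2)/k$ as long as $\|G\|_\infty\le1$. If $k>\frac92L+2$, the solution never leaves the unit ball.

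(ii) Write $G=\sum_jG_j(z)s^j$ and $w=\sum_jw_js^j$. Then $G_0=0$, $G_1=z/2-1$ and
$$(j+1)G_{j+1}=z\,[s^j]\big(\tfrac12G^2-\rho wG+\tfrac12w^2\big)-kG_j-w_j.$$
By induction, $G_j$ is a polynomial in $z$ of degree at most $j$, with coefficients in $\mathbb Q[\rho,k,w_1,\dots,w_{j-1}]$. Its coefficient of $z^j$ obeys the same recursion as $c_j$, namely
$$c_1=\tfrac12,\qquad(j+1)c_{j+1}=\tfrac12\sum_{i=1}^{j-1}c_ic_{j-i}-\rho c_j.$$
By induction, every term on the right has the sign of $(-\rho)^j$. Finally, $w_j=\rho\int zG_j\,\dd\mu$ for $j\ge1$, which gives \eqref{tri}. \qed

\section{Proof of Theorem \ref{stab}}
Step 1 (reduction to a linear transform). Put
\begin{equation}\label{D}
D(s)=\int g_\mu(z,s)\,\dd(\mu-\nu)(z).
\end{equation}
Then $w_\mu-w_\nu=\rho D+\rho\int z(G_\mu-G_\nu)\,\dd\nu$. For $0\le z\le L$ and $0\le s\le\tau_0/L$, equation \eqref{G} gives $|\partial_s(G_\mu-G_\nu)|\le KL(|G_\mu-G_\nu|+|w_\mu-w_\nu|)$. Hence $|G_\mu-G_\nu|\le KL\int_0^s|w_\mu-w_\nu|$. Using this directly for the first inequality, and with Gronwall's lemma for the second, we obtain
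\begin{equation}\label{lin}
K^{-1}\|D\|_{S'}\le\|w_\mu-w_\nu\|_{S'}\le K\|D\|_{S'},\qquad S'\le\tau_0/L.
\end{equation}
Let $\lambda$ be the image of the signed measure $z\,\dd(\mu-\nu)$ under $z\mapsto\zeta=z/L$. It lives on $[0,1]$, has total variation at most $2$, and has moments $\delta_j$, with $\delta_0=0$. Set
$$\tilde D(\tau)=D(\tau/L)=\int G_\mu(L\zeta,\tau/L)\,\dd\lambda(\zeta),\qquad B(h)=\max_{|\tau|\le h}|\tilde D(\tau)|.$$
By Proposition \ref{basic}(i), $B(\tau_0)\le2$.

Step 2 (the nearest pole). For $y\in\mathbb C$ and $|\tau|\le\tau_0$, consider the linear system in $\vartheta\in[0,1]$
$$f_1'=-\Big(\rho y\omega+\frac{k\tau}L\Big)f_1+\Big(\frac{y\omega^2}2-\frac{\tau\omega}L\Big)f_2,\qquad f_2'=-\frac y2f_1,\qquad(f_1,f_2)(0)=(0,1),$$
where $\omega=w_\mu(\vartheta\tau/L)$. Put $\Phi(y,\tau)=f_1(1)/f_2(1)$. For $y=\zeta\tau$, the ratio $f_1/f_2$ solves the same Riccati equation as $\vartheta\mapsto G_\mu(L\zeta,\vartheta\tau/L)$. Thus
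$$G_\mu(L\zeta,\tau/L)=\Phi(\zeta\tau,\tau).$$
At $\tau=0$ we have $\omega=1$, and
$$f_1(1)=\bar\rho^{-1}e^{-\rho y/2}\sin(\bar\rho y/2),\qquad f_2(1)=\bar\rho^{-1}e^{-\rho y/2}\cos(\bar\rho y/2-\arcsin\rho).$$
So $\Phi(\cdot,0)=U$. Let $R=\pi/\bar\rho$, where $\pi$ is here the usual constant. Since $\rho\ne0$, the function $f_2(1)$ at $\tau=0$ has exactly one zero $y_0$ in $|y|\le R$. This zero is simple, satisfies $|y_0|=2\bar\rho^{-1}\arccos|\rho|<R$, and is not a zero of $f_1(1)$. Fix $|y_0|<R_1<R_2<R$.

The functions $f_i(1)$ are holomorphic in $(y,\tau)$. They are bounded by $K$ for $|y|\le R+1$ and $|\tau|\le\tau_0$, because $|\omega|\le2$ and $L\ge1$. By the Schwarz lemma, they differ from their values at $\tau=0$ by at most $K|\tau|$. Rouch\'e's theorem now gives $\tau_1\le\min\{\tau_0/6,|y_0|/4\}$, depending only on $(\rho,k)$, such that for $|\tau|\le\tau_1$ the function $f_2(1)$ has exactly one zero $y(\tau)$ in $|y|\le R$, and $|\Phi|\le K$ on $|y|=R$.

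This zero and the residue of $\Phi$ there are contour integrals over $|y|=R$. They are thus holomorphic in $\tau$ and within $K|\tau|$ of their values at $0$. After decreasing $\tau_1$, we have for $|y|<R$ and $|\tau|\le\tau_1$
\begin{gather*}
\Phi(y,\tau)=\frac{\psi(\tau)}{1-y/y(\tau)}+\sum_{j\ge0}\chi_j(\tau)y^j,\\
\tfrac12|y_0|\le|y(\tau)|<R_1,\qquad K^{-1}\le|\psi(\tau)|\le K,\qquad|\chi_j(\tau)|\le KR^{-j}.
\end{gather*}

Step 3 (inversion). Let $M(h)=\sum_j\delta_jh^j$ and $M^+(h)=\sum_j|\delta_j|h^j$. Both converge for $|h|<1$. Integrating the decomposition against $\lambda$ gives
\begin{equation}\label{dec}
\tilde D(\tau)=\psi(\tau)M\Big(\frac\tau{y(\tau)}\Big)+\sum_{j\ge1}\delta_j\chi_j(\tau)\tau^j,\qquad|\tau|\le\tau_1.
\end{equation}
If $|h|\le\tau_1/R_1$, the equation $\tau=hy(\tau)$ has a root in $|\tau|<\tau_1$, again by Rouch\'e's theorem. Hence $|M(h)|\le K(B(\tau_1)+M^+(\tau_1/R))$ on that disc. Cauchy's estimates give
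$$M^+(\tau_1/R_2)\le K_1\big(B(\tau_1)+M^+(\tau_1/R)\big)$$
for some $K_1=K_1(\rho,k)$. Choose $j_0$ with $K_1(R_2/R)^{j_0}\le\frac12$. Since
$$M^+(\tau_1/R)\le\sum_{j<j_0}|\delta_j|+(R_2/R)^{j_0}M^+(\tau_1/R_2),$$
we get $M^+(\tau_1/R_2)\le2K_1\big(B(\tau_1)+\sum_{j<j_0}|\delta_j|\big)$.

To bound the finite sum, write \eqref{dec} as $\tilde D=\sum_{j\ge1}\delta_j\tau^j\phi_j(\tau)$, where $\phi_j=[y^j]\Phi$. We have $|\phi_j|\le K^j$ and $\phi_j(0)=c_j\ne0$, so
$$c_j\delta_j=[\tau^j]\tilde D-\sum_{1\le i<j}\delta_i\,[\tau^{j-i}]\phi_i.$$
As $j_0$ depends only on $(\rho,k)$, induction and Cauchy's estimates give $|\delta_j|\le KB(\tau_1)$ for $j<j_0$. Therefore $M^+(\tau_1/R_2)\le KB(\tau_1)$, and $|\delta_j|\le K^jB(\tau_1)$ for all $j\ge1$.

Step 4 (from the interval to the disc). Apply the two-constants theorem \cite{Ransford} in the disc $|\tau|<2\tau_1$ slit along $[0,\tau_1]$. On $|\tau|\le\tau_1$, the harmonic measure of the slit is at least an absolute constant $\alpha\in(0,1)$. Hence $B(\tau_1)\le\|\tilde D\|_{\tau_1}^\alpha B(2\tau_1)^{1-\alpha}$. With \eqref{lin} and Step 3,
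\begin{equation}\label{two}
|\delta_j|\le K^j\epsilon^\alpha B(2\tau_1)^{1-\alpha}.
\end{equation}
Since $B(2\tau_1)\le2$, this proves (i).

Step 5 (the sign condition). Let $L\zeta_1,\dots,L\zeta_d$ be the roots of $Q$. Put $Q_i(\zeta)=\prod_{l\le i}(\zeta-\zeta_l)$ and $\delta^*=\max_{j\le d}|\delta_j|$. The absolute values of the coefficients of $Q_i$ sum to at most $2^i$, so $|\int Q_i\,\dd\lambda|\le2^i\delta^*$.

Fix $|\tau|\le2\tau_1$ and let $f(\zeta)=G_\mu(L\zeta,\tau/L)$. Proposition \ref{basic}(i), applied with $3L$, gives $|f|\le1$ on $|\zeta|\le3$. By Cauchy's estimates and the Hermite--Genocchi formula, the divided differences of $f$ of order $i$ on $[0,1]$ have modulus at most $2^{-i}$. Integrate Newton's formula
$$f(\zeta)=\sum_{i=0}^{d-1}f[\zeta_1,\dots,\zeta_{i+1}]Q_i(\zeta)+f[\zeta_1,\dots,\zeta_d,\zeta]Q_d(\zeta)$$
against $\lambda$. Each of the first $d$ terms contributes at most $\delta^*$. So does the last, because $Q_d\,\dd\lambda$ is nonnegative with mass at most $2^d\delta^*$. Thus $B(2\tau_1)\le(d+1)\delta^*$. By \eqref{two}, $\delta^*\le K^d\epsilon^\alpha((d+1)\delta^*)^{1-\alpha}$. Solving for $\delta^*$ and enlarging $K$ proves (ii). \qed

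\section{Proofs of Theorems \ref{main} and \ref{exact}}
If $\supp\mu$ has at most $n$ points, then $E_n=\Delta_n=0$. We assume otherwise. The Gaussian quadrature $\mu_n$ of $\mu$ is then a probability distribution with $n$ atoms in $(0,A)$, and for real $f\in C^{2n}[0,A]$ there is $z_*\in[0,A]$ with
\begin{equation}\label{gauss}
\int f\,\dd(\mu-\mu_n)=\Delta_nf^{(2n)}(z_*)/(2n)!;
\end{equation}
see \cite{Gautschi}. In particular, $\mu_n$ matches the moments of $\mu$ up to order $2n-1$, and $m_{2n}(\mu)-m_{2n}(\mu_n)=\Delta_n$.

\begin{proof}[Proof of Theorem \ref{main}]
Step 1 (a good competitor has no huge atom). Let $\Lambda$ be a competitor with error $\epsilon$, and put $S_0=\min\{S,\tau_0/(2A)\}$. Since $\Delta_n\le m_{2n}(\mu)\le A^{2n-1}$, the lower bound holds with $K=4$ if $\epsilon>\frac14$. Let $\epsilon\le\frac14$. Taking $s=0$ gives $|\beta-1|\le\epsilon$. On $[0,S_0]$ we have $w_\mu\ge\frac12$, and hence $w_\nu\ge\frac15$.

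With $c_*=(1-|\rho|)/4$ and $K_0=(1+k^2)/(4c_*)$, we have $F(g,y)\ge c_*(g^2+y^2)-K_0$. If an atom $z$ of $\nu$ satisfies $z^2\ge50K_0/c_*$, then
$$\partial_sg_\nu(z,s)\ge c_*\big(g_\nu(z,s)^2+z^2/50\big)\quad\text{on }[0,S_0].$$
A solution of this inequality that starts at zero explodes before time $12/(c_*z)$. But $S^*(\nu)>S_0$ by Proposition \ref{ver}. So all atoms of $\nu$ are at most $L:=K_2/S_0$, for some $K_2=K_2(\rho,k)\ge1$. Moreover, $L\ge A$ and $\tau_1/L\le S_0$.

Step 2 (lower bound). On $[0,\tau_1/L]$ we have $|w_\nu|\le2$, so
\begin{equation}\label{three}
|w_\mu-w_\nu|\le\epsilon+|\beta-1||w_\nu|\le3\epsilon.
\end{equation}
Let $P$ be monic of degree $n$ with the atoms of $\nu$ as its roots, repeated if necessary. Then $P^2\,\dd(\mu-\nu)=P^2\,\dd\mu\ge0$. Theorem \ref{stab}(ii) with $Q=P^2$ gives
\begin{equation}\label{mom}
|m_i(\mu)-m_i(\nu)|\le3K^{2n}L^{i-1}\epsilon,\qquad0\le i\le2n.
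\end{equation}
The coefficient of $z^i$ in $P^2$ has modulus at most $\binom{2n}{i}L^{2n-i}$. Therefore
\begin{equation}\label{P}
\Delta_n\le\int P^2\,\dd\mu=\int P^2\,\dd(\mu-\nu)\le3(2K)^{2n}L^{2n-1}\epsilon.
\end{equation}
Since $L=K_2/S_0$ and $S_0\ge\frac12\tau_0\min\{S,1/A\}$, the lower bound follows.

Step 3 (quadrature error). Take $\nu=\mu_n$ in \eqref{D}. We claim that
\begin{equation}\label{res}
\|D\|_S\le\min\{\Delta_n(CS)^{2n-1},Ce^{-n/C}\}.
\end{equation}
By Step 2 of Appendix A and analytic dependence on parameters, $g_\mu(\cdot,s)$ is holomorphic and bounded on a fixed complex neighbourhood of $[0,A]$, uniformly in $s\le S_1$. By Bernstein's theorem \cite{DL}, it is within $Ce^{-n/C}$ of a polynomial of degree $2n-1$ on $[0,A]$. This gives the second bound.

Formula \eqref{gauss} and Cauchy's estimates give $\|D\|_S\le C^{2n}\Delta_n$, which implies the first bound when $S\ge\tau_0/(2A)$. For smaller $S$, apply Proposition \ref{basic}(i) with $L=\tau_0/S\ge2A$. Then $|g_\mu|\le L$ on $|z|\le L$, so $\|D\|_S\le L(2/L)^{2n}\Delta_n$. This proves \eqref{res}.

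Step 4 (upper bound). Let $\varphi(s)$ be the maximum of $|g_\mu-g_{\mu_n}|$ over the atoms of $\mu_n$. Then $|w_\mu-w_{\mu_n}|\le|D|+\varphi$. As long as $\varphi\le1$ and $|D|\le1$, equation \eqref{ric} gives $\varphi(s)\le C\int_0^s(\varphi+|D|)$. By Gronwall's lemma and continuation, there is $e_*>0$, independent of $n$ and $S$, such that
\begin{equation}\label{pert}
\|D\|_S\le e_*\quad\Longrightarrow\quad S^*(\mu_n)>S\ \text{ and }\ \|w_\mu-w_{\mu_n}\|_S\le C\|D\|_S.
\end{equation}
If $\|D\|_S>e_*$, use instead the one-point distribution at $\bar\Gamma$. Its equation is $g'=-\frac12-(k+\rho)g+\frac12\bar\rho^2g^2$, whose solution stays between $0$ and the negative root of the right-hand side. Hence $E_n\le C\le(C/e_*)\|D\|_S$. In both cases \eqref{res} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Put $\ell_n=\rho c_{2n-1}\Delta_n$. Suppose that, as $S\to0$, we have $\beta_S\to1$ and $\nu_S\to\mu_n$ weakly within a fixed $\mathcal P_{L'}$. By Proposition \ref{basic},
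\begin{equation}\label{exp}
w_\mu-\beta_Sw_{\nu_S}=p_S(s)+\ell_ns^{2n-1}+o(S^{2n-1})\quad\text{uniformly on }[0,S],
\end{equation}
where $p_S$ is the Taylor polynomial of degree $2n-2$ of the left-hand side. By Chebyshev's theorem, the least norm on $[0,S]$ of a monic polynomial of degree $2n-1$ is $2(S/4)^{2n-1}$. It is attained by a polynomial $\mathcal T_S$ with all roots in $[0,S]$.

\emph{Lower bound.} Choose competitors with errors $\epsilon_S\le E_n+S^{2n}=O(S^{2n-1})$. Then $\beta_S\to1$, and \eqref{mom} and \eqref{P} hold with $L=K_2/S$ for small $S$. By \eqref{P}, the polynomials $P$ are bounded in $L^2(\mu)$. This is a norm on polynomials of degree at most $n$, so their coefficients and roots are bounded. Thus the $\nu_S$ lie in a fixed $\mathcal P_{L'}$.

By \eqref{mom}, $m_i(\nu_S)\to m_i(\mu)$ for $i\le2n-1$. Any weak limit point of $\nu_S$ therefore differs from $\mu_n$ by a measure on at most $2n$ points that annihilates all polynomials of degree at most $2n-1$. Such a measure is zero, so $\nu_S\to\mu_n$. Now \eqref{exp} gives $\epsilon_S\ge(2|\ell_n|+o(1))(S/4)^{2n-1}$.

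\emph{Upper bound.} We choose $(\beta_S,\nu_S)$ so that $p_S=\ell_n(\mathcal T_S-s^{2n-1})$. All coefficients of this polynomial tend to zero. Its constant term determines $\beta_S\to1$. By \eqref{tri}, its other terms successively prescribe $m_2(\nu_S),\dots,m_{2n-1}(\nu_S)$, and the prescribed values tend to the moments of $\mu_n$.

The map from $n$ atoms and $n$ weights to $(m_0,\dots,m_{2n-1})$ has nonzero Jacobian at $\mu_n$, namely a confluent Vandermonde determinant times the product of the weights. By the inverse function theorem, for small $S$ there are $n$-point distributions $\nu_S\to\mu_n$ with mean one and the prescribed moments. Their lifespans exceed $S$ by Proposition \ref{basic}(i). By \eqref{exp}, their error is $(2|\ell_n|+o(1))(S/4)^{2n-1}$.
\end{proof}

\section{Proof of Theorem \ref{ident}}
(i) The function $w_\mu-\beta w_\nu$ is analytic near $[0,S]$ and has infinitely many zeros there, so it vanishes identically. Taking $s=0$ gives $\beta=1$. By \eqref{tri}, $\mu$ and $\nu$ have the same moments. They have bounded supports, so they are equal.

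(ii) Taking $s=0$ gives $|\beta-1|\le\epsilon$. With $L=\max\{A,\tau_1/S\}$, inequality \eqref{three} holds on $[0,\tau_1/L]$. Theorem \ref{stab}(i) then gives $|m_j(\mu)-m_j(\nu)|\le C^j\epsilon^\alpha$.

Let $f$ be $1$-Lipschitz on $[0,A]$ with $f(0)=0$. By Jackson's theorem \cite{DL}, it is within $C/N$ of a polynomial of degree $N\ge1$. This polynomial is bounded by $C$ on $[0,A]$, so its Chebyshev expansion shows that its monomial coefficients are at most $C^N$ in modulus. Kantorovich duality gives
$$\mathcal W(\mu,\nu)\le C/N+C^N\epsilon^\alpha,$$
where we may assume $C\ge2$. Take $N=\lfloor\alpha\log(1/\epsilon)/(2\log C)\rfloor$. If this is zero, use $\mathcal W\le A$ instead.

(iii) Take $\nu_n=\mu_n$. By \eqref{res}, \eqref{pert} and part (i), for large $n$ the equilibrium exists and $0<\epsilon_n\le Ce^{-n/C}$. Let $p$ bound the density of $\mu$. The points within $1/(4pn)$ of an atom of $\mu_n$ have $\mu$-mass at most $\frac12$. Hence $\mathcal W(\mu,\mu_n)\ge1/(8pn)$, and the claim follows. \qed

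\section{Proofs of Theorems \ref{width} and \ref{hyper}}
\begin{proof}[Proof of Theorem \ref{width}]
Put $L=\tau_0/S\ge3$. For $s\le S$, Proposition \ref{basic}(i) gives $|[z^j]g_\mu|\le L^{1-j}$. If $\mu,\nu\in\mathcal M$ share their moments up to order $N+1$, then
$$\|D\|_S\le2\sum_{j\ge N+2}L^{1-j}(3/2)^j\le(KS)^{N+1}.$$
The upper bound follows from \eqref{lin}.

For the lower bound, let $\mu_0$ be uniform on the points $z_i=\frac12+\frac{i}{N+2}$, $0\le i\le N+2$. The signed measures $\lambda$ on these points with zero mass and zero first moment form a space of dimension $N+1$. On its sphere $\max_i|\lambda(\{z_i\})|=1/(N+3)$, both $\mu=\mu_0+\lambda$ and $\nu=\mu_0-\lambda$ belong to $\mathcal M$. Given $\Theta$, the Borsuk--Ulam theorem provides such a $\lambda$ with $\Theta(\mu)=\Theta(\nu)$.

The polynomial $Q=\prod_i(z-z_i)$ satisfies $Q\,\dd(\mu-\nu)=0$. Theorem \ref{stab}(ii) therefore bounds all moment differences up to order $N+2$ by $K^{N+3}L^{N+1}\|w_\mu-w_\nu\|_S$. Take the Lagrange polynomial of a node $z_i$ at which $|\lambda|$ is largest. The absolute values of its coefficients sum to at most
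$$\frac{(5/2)^{N+2}(N+2)^{N+2}}{i!\,(N+2-i)!}\le(5e)^{N+2}.$$
Integrating it against $\mu-\nu$ gives
$$\frac2{N+3}\le(5e)^{N+2}K^{N+3}L^{N+1}\|w_\mu-w_\nu\|_S,$$
which is the lower bound after enlarging $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hyper}]
Analytic functions that satisfy algebraic differential equations are closed under products and affine changes of variable. So if the first assertion fails, $w=w_\mu$ satisfies a nontrivial equation $P(s,w,\dots,w^{(d)})=0$. By analyticity, the equation holds near $s=0$.

We recall Hurwitz's argument that the coefficients $w_j=[s^j]w$ then lie in a finitely generated field. Choose $P$ of least total degree. Let $P_i(s)$ be its partial derivative in the argument $w^{(i)}$, evaluated along $w$. By minimality, the $P_i$ do not all vanish identically. Put $l=\min_i(\operatorname{ord}_0P_i-i)$ and $p_i=[s^{l+i}]P_i$, so that some $p_i$ is nonzero. If $w_{<j}$ is the Taylor polynomial of $w$ of degree $j-1$, then for large $j$
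$$P(s,w_{<j},\dots,w_{<j}^{(d)})=-\sum_iP_i(s)\,(w-w_{<j})^{(i)}+O(s^{2(j-d)}).$$
For $j>l+2d$, the coefficient of $s^{j+l}$ on the right is
$$-w_j\sum_ip_i\,j(j-1)\cdots(j-i+1).$$
The sum is a nonzero polynomial in $j$. So for all large $j$, $w_j$ lies in the field generated by $w_0,\dots,w_{j-1}$, the $p_i$ and the coefficients of $P$. Hence all $w_j$ lie in one finitely generated extension of $\mathbb Q$.

Adjoin $\rho,k,\gamma_1,\gamma_2$ and $\bar\Gamma$ to this field. By \eqref{tri}, it then contains every moment of $\mu$, and therefore
$$\E[e^{-jZ^2/2}]=(j+1)^{-1/2}\qquad\text{for all }j\ge0.$$
Thus it contains the square root of every prime. This is impossible, because the algebraic numbers in a finitely generated extension of $\mathbb Q$ form a finite extension.

Finally, suppose that $\hat\pi_\Gamma$ were a rational function of $t$ and a solution of a finite rational system. All its derivatives would be rational functions of the same finitely many quantities. They would then be algebraically dependent, contrary to the first assertion.
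\end{proof}

\end{document}
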